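# Online Generalized Eigenvalue Decomposition with Singular $B$ and Infinite Variance: Symmetry Breaking and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic generalized Hebbian algorithm (SGHA) solves the online generalized eigenvalue problem for a pair $(A,B)$ without inverting $B$, but its known guarantee degrades with $\|B^{-1}\|_2$ and needs finite variance. We remove both restrictions. We first break the rotational symmetry of the problem by a skew-symmetric term in the dual update, which vanishes for rank one. We then analyze the averaged iterates after an inverse-free initialization from a random start. For any rank $r$, noncommuting $A$ and $B\succeq0$, and samples with a finite moment of order $q\in(1,2]$, the squared error after $2n$ samples is $O\big(1/(\lambda_{\min}(B)\,n_q+\sqrt{n_q})\big)$, where $n_q=n^{2-2/q}$. The method uses $O(dr)$ memory and no clipping, and it does not need to know $\lambda_{\min}(B)$, which may be zero. Faster rates hold under source and capacity conditions. Lower bounds show that these rates are minimax optimal, with no logarithmic loss.

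## 1 Introduction

Let $A,B\in\mathbb R^{d\times d}$ be symmetric with $B\succeq0$, and let $r<d$. The generalized eigenvalue decomposition (GEV) seeks
$$X^*\in\operatorname{argmin}_{X\in\mathbb R^{d\times r}}\ -\operatorname{tr}(X^\top AX)\quad\text{subject to}\quad X^\top BX=I_r.\tag{1}$$
In the online setting, we see a stream of unbiased samples $A_k,B_k$ and cannot store them. Li, Chen, Yang, Haupt and Zhao [12] use the Lagrangian of (1) to derive SGHA,
$$X_{k+1}=X_k-\eta\,(B_kX_kY_k-A_kX_k),\qquad Y_k=X_k^\top A_kX_k.\tag{2}$$
Their Theorem 4 (see also [4]) gives squared error $\epsilon$ after $\widetilde O\big(d/(\epsilon\,\mathsf{gap}^2\mu_{\min})\big)$ iterations, where $\mu_{\min}$ is essentially the smallest eigenvalue of $B$. It concerns the limit $\eta\to0$, and assumes $r=1$, $AB=BA$, $B\succ0$ and finite second moments.

Later work removes commutativity. For $r=1$, rates of order $\widetilde O(1/n)$ are known for streaming shift-and-invert in canonical correlation analysis (CCA) [9], for Gen-Oja [3], and, from a warm start, for scaled-gradient descent [11]. For $r>1$, the method of [1] uses $d^2$ memory, and that of [18] converges to critical points. All these results assume $B\succ0$ and at least finite variance, and their bounds depend on the conditioning of $B$. Yet $B$ is typically a covariance matrix, and with redundant, kernel or functional features it is singular or nearly so. That case has been studied in the batch setting, with a vanishing ridge [6, 8].

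Our first goal is to describe the geometry of SGHA without reference to $B^{-1}$. When $B$ is singular, nothing pulls the iterates back along its null space, and the optima also form a curved orbit under rotations. We select one point of this orbit through the dual variable, and construct a Lyapunov function for the resulting dynamics. Our second goal is to find the optimal rate. We prove a finite-sample bound in which the step size acts as a regularizer, and we give matching lower bounds. With finite variance, $O(\epsilon^{-2})$ samples suffice for every $B\succeq0$, after a burn-in that is polylogarithmic in $d$. To our knowledge, these are the first minimax rates for online GEV with singular $B$, and the first with infinite variance.

Several ideas come from convex stochastic optimization: iterate averaging [15], adaptivity to unknown strong convexity [2], regularization by the step size [5], and the analysis of unclipped updates under heavy tails [7]. The log-determinant part of our Lyapunov function is the information criterion of [14], adapted to a matrix pair.

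**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|X\|_M^2=\operatorname{tr}(X^\top MX)$ for $M\succeq0$. We set $\mu_{\min}=\lambda_{\min}(B)\ge0$. The error is
$$\operatorname{err}(X)=\min_{O^\top O=I_r}\|X-X^*O\|_B^2,$$
which for $r=1$ is the error in Theorem 4 of [12].

## 2 Characterization of the Geometry for Singular $B$

We state the eigengap condition in a form that does not involve $B^{-1}$.

**Assumption 1.** *There is $X^*$ with $X^{*\top}BX^*=I_r$ and $AX^*=BX^*\Theta^*$, where $\Theta^*=X^{*\top}AX^*$. With $\lambda=\lambda_{\min}(\Theta^*)$, there is $\gamma\in(0,\lambda]$ such that $x^\top Ax\le(\lambda-\gamma)\,x^\top Bx$ whenever $X^{*\top}Bx=0$.*

For $B\succ0$, this says that the generalized eigenvalues satisfy $\lambda_r-\max(\lambda_{r+1},0)\ge\gamma$. The condition $\lambda\ge\gamma$ can be arranged by adding a multiple of $B$ to $A$. This leaves $X^*$ unchanged and costs one extra sample of $B$ per iteration.

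Let $\omega\ge\max\{2,\,r,\,\|A\|_2,\,\|B\|_2,\,\|X^*\|,\,1/\gamma\}$. **Throughout, $K$ denotes $\omega^c$ for an absolute constant $c$ that may change from line to line.** Thus $K$ does not involve $d$, $n$ or $\mu_{\min}$. The quantity $\|X^*\|^2$ also appears in [12], where it is called $1/\mu_1$.

### 2.1 Seminorm and Ridge Perturbation

We measure distances with the matrix
$$N=\gamma^{-1}\big(\lambda B-A+2BX^*\Theta^*X^{*\top}B\big).$$
Write $x=X^*u+w$ with $X^{*\top}Bw=0$. Then
$$\gamma\,x^\top Nx=u^\top(\lambda I+\Theta^*)u+w^\top(\lambda B-A)w\ge\gamma\,x^\top Bx.$$
Hence $B\preceq N\preceq KI$. Since $0\preceq BX^*\Theta^*X^{*\top}B\preceq KB$, we also have $-KN\preceq A\preceq KN$. In terms of the dual norm $\|E\|_*=\sup\{\langle W,E\rangle:\|W\|_N\le1\}\in[0,\infty]$, it follows that
$$\|U^\top AW\|+\|U^\top BW\|\le K\|U\|_N\|W\|_N,\qquad\|AW\|_*+\|BW\|_*\le K\|W\|_N,\qquad\|E\|\le K\|E\|_*.\tag{3}$$

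The next lemma shows that a ridge of constant size moves the solution only slightly in this seminorm.

**Lemma 1.** *There is $R=\omega^c\ge\omega$ with the following property. Let $0<\nu\le1/R$ and $C=B+\nu I$. Let $t_1\ge\dots\ge t_d$ be the generalized eigenvalues of $(A,C)$, and let the columns of $Z_\nu$ be $C$-orthonormal eigenvectors for $t_1,\dots,t_r$. Then*
$$t_r\ge\lambda-\gamma/8,\quad t_{r+1}\le\lambda-\gamma,\quad\|Z_\nu\|\le R,\quad\|Z_\nu\|_*\le R/\nu,\quad\min_{O^\top O=I_r}\|Z_\nu-X^*O\|_N^2\le R\nu.$$

All lemmas are proved in the appendices.

### 2.2 Invariant Group and Symmetry Breaking

Every $Z=X^*O$ with $O$ orthogonal is an optimum. Given an *anchor* $X_0\in\mathbb R^{d\times r}$, define
$$S(X)=X^\top AX,\qquad\Omega(X)=X_0^\top AX-X^\top AX_0,\qquad g(X)=BX\big(S(X)+\Omega(X)\big)-AX.$$
Without $\Omega$, the map $g$ is the mean update direction of (2). With $\Omega$, an optimum $Z$ is a zero of $g$ exactly when $\Omega(Z)=0$. For such a $Z$, put $\Theta=Z^\top AZ$ and
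$$F(X)=\tfrac12\big(\|X\|_B^2-r\big)-\tfrac12\log\det\big(\Theta^{-1}S(X)\big)+\tfrac14\big\|\Theta^{-1/2}\Omega(X)\Theta^{-1/2}\big\|^2.$$

**Lemma 2.** *Let $Z=X^*O$ satisfy $\Omega(Z)=0$, and let $X=Z+D$. Suppose that $\|X_0-Z\|_N\le\rho$ and $\|D\|_N\le\rho$, where $\rho\le1/K$. Then the following hold, with $K$ independent of $\rho$.*

*(a) $g(X)=JD+e(D)$, where $\|e(D)\|_*\le K\|D\|_N^2$ and $J$ is a linear map satisfying $\langle W,JW\rangle\ge\frac{3\gamma}4\|W\|_N^2$ and $\|JW\|\le K\|W\|_N$ for all $W$. In particular, $\langle D,g(X)\rangle\ge\frac\gamma2\|D\|_N^2$.*

*(b) $\|D\|_N^2/K\le F(X)\le K\|D\|_N^2$. The gradient and the operator norm of the Hessian of $F$ at $X$ are bounded by $K$.*

*(c) If $K\rho\|X\|\le1$, then $\langle\nabla F(X),g(X)\rangle\ge0$.*

Lemma 2 supplies two Lyapunov functions. The Euclidean distance to $Z$ does not increase while $F$ is small, and $F$ does not increase while that distance is bounded. Neither statement needs curvature along the null space of $B$.

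## 3 Inverse-Free Stochastic Optimization

The algorithm reads $2n$ sample pairs. The first $n$ produce $X_0$, as described in Section 3.1. With the remaining pairs, indexed by $k=0,\dots,n-1$, it runs
$$X_{k+1}=X_k-\eta\,(B_kX_kY_k-A_kX_k),\qquad Y_k=X_k^\top A_kX_k+\big(X_0^\top A_kX_k-X_k^\top A_kX_0\big),\tag{4}$$
and returns
$$\bar X=\frac2{n(n+1)}\sum_{k=0}^{n-1}(n-k)X_k.$$
For $r=1$, the skew-symmetric term vanishes and (4) is exactly (2). Update (4) has no ridge, projection or clipping. Each sample is used in one product with a $d\times r$ matrix, and the working memory is $O(dr)$.

### 3.1 Initialization

The initialization uses a ridge $\nu$ and a step size $\alpha$, both fixed negative powers of $\omega$, and a length $\ell=\lceil K\log(dn)\rceil$. The first $n$ samples are divided evenly into batches. Each step below uses the means $\hat A$ and $\hat C=\hat B+\nu I$ of a fresh batch. The *Ritz values* of $X$ are the eigenvalues of $(X^\top CX)^{-1}X^\top AX$.

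1. **Frozen dual variable.** Draw a standard Gaussian $\Gamma\in\mathbb R^{d\times r}$. For each multiple $y$ of $\gamma/8$ in $(0,\omega^3]$, start from $\Gamma$ and repeat $X\leftarrow X-\alpha(y\hat CX-\hat AX)$ for $\ell$ steps. Estimate the smallest Ritz value of the result from one more batch. Keep the run with the largest estimate.

2. **SGHA dual variable.** Repeat for $\ell$ steps: normalize $X\leftarrow X(X^\top\hat CX)^{-1/2}$, then set $X\leftarrow X-\alpha(\hat CXX^\top-I)\hat AX$. Normalize once more to obtain $X_0$.

Only $r\times r$ matrices are inverted. The first phase is a noisy power method [10], and the second is a sampled form of block steepest ascent [13].

### 3.2 Convergence Analysis

We make the following assumption on the stream.

**Assumption 2.** *(a) The pairs $(A_k,B_k)$ are i.i.d. The matrices $A_k$ and $B_k$ are symmetric and independent, with means $A$ and $B$. (b) For some $q\in(1,2]$, $\mathbb E\|A_k\|_2^q\le\omega^q$ and $\mathbb E\|B_k\|_2^q\le\omega^q$.*

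If one observation yields both matrices, as in CCA, we take them from consecutive observations. Define the effective sample size $n_q=n^{2-2/q}$, so that $n_2=n$. Define the noise level at scale $\mu>0$ by
$$V(\mu)=\max_{E\in\{A_k-A,\ B_k-B\}}\ \sup_{\|x\|=1}\Big(\mathbb E\big\|(B+\mu I)^{-1/2}Ex\big\|^q\Big)^{2/q}.$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$ with $\omega\ge1/\delta$. There are choices of $\nu,\alpha,\ell$ as above, and $K_0=\omega^c$ with $c$ absolute, such that the following holds. If $n_q\ge K_0\log^8(dn)$, $K_0n_q^{-1/2}\le\mu\le1$ and $\eta=1/(\gamma\mu n)$, then with probability at least $1-\delta$,*
$$\operatorname{err}(\bar X)\le K_0\left(\mu^2\big\|(B+\mu I)^{-1/2}X^*\big\|^2+\frac{V(\mu)}{n_q}\right).$$

**Corollary 4.** *In the setting of Theorem 3, let $n_q\ge K_0^3\log^8(dn)$. Each of the following holds with probability at least $1-\delta$.*

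*(a) With $\mu=K_0n_q^{-1/2}$,*
$$\operatorname{err}(\bar X)\le\frac K{\mu_{\min}\,n_q+\sqrt{n_q}}.$$

*(b) Let $s\in[0,\frac12]$ and $p\in[0,1]$ satisfy $2s+p\ge1$. Suppose that $X^*=B^sU$ with $\|U\|\le\omega$, and that $V(t)\le\omega t^{-p}$ for $t\in(0,1]$. With $\mu=K_0n_q^{-1/(1+2s+p)}$,*
$$\operatorname{err}(\bar X)\le K\,n_q^{-\frac{1+2s}{1+2s+p}}.$$

*Proof.* For (a), both $\|(B+\mu I)^{-1/2}X^*\|^2$ and $V(\mu)$ are at most $4\omega^2/(\mu_{\min}+\mu)$. For (b), use $\|(B+\mu I)^{-1/2}B^s\|_2^2\le\mu^{2s-1}$. ∎

The step size in (a) does not depend on $\mu_{\min}$. For $q=2$, it gives the rate $1/(\mu_{\min}n)$ when $B$ is well conditioned, and $1/\sqrt n$ however singular $B$ is. The condition on $V$ in (b) is a capacity condition: for Gaussian covariance samples, $V(t)\le K\operatorname{tr}\big(B(B+tI)^{-1}\big)$.

We do not optimize the exponent $c$, so our optimality claims concern $n$ and $\mu_{\min}$. We do not analyze (2) without the initialization, and we do not determine the optimal rate when $2s+p<1$.

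The proof has three parts. We show that the initialization reaches a neighborhood of constant size, that the iterates stay there, and that averaging gives the rate. We use the norm $\|E\|_{*,\mu}=\|(N+\mu I)^{-1/2}E\|$, which satisfies
$$\|E\|/K\le\|E\|_{*,\mu}\le\min\big\{\|E\|_*,\ \|(B+\mu I)^{-1/2}E\|\big\}.\tag{5}$$
The constants are fixed in the order $R,\rho,\nu,\alpha,\ell,K_0$. The next three lemmas assume the hypotheses of Theorem 3.

**Initialization.** Since $\nu$ is constant, the ridge problem is well conditioned and can be solved accurately.

**Lemma 5.** *With probability at least $1-\delta/2$, $\|X_0-Z_\nu O\|\le Kn_q^{-1/4}$ for some orthogonal $O$. In that case there is an optimum $Z$ with $\Omega(Z)=0$ and*
$$\|X_0-Z\|\le3R,\qquad\|X_0-Z\|_N^2\le K'\nu,\qquad\|X_0\|_{*,\mu}\le K,$$
*where $K'$ is a power of $\omega$ that does not depend on $\nu$.*

From now on we condition on such an $X_0$, and write $D_k=X_k-Z$.

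**Confinement.** Let $R_1=16\omega R$, and fix $\rho=\omega^{-c}$ so that all parts of Lemma 2 apply when $\|D\|\le R_1$. Define
$$\mathcal U=\{Z+D:\|D\|_N\le\rho/2,\ \|D\|\le R_1\},\qquad\tau=\min\big(n,\ \inf\{k:X_k\notin\mathcal U\}\big).$$

**Lemma 6.** *For a suitable $\nu$, we have $\mathbb P(\tau<n)\le\delta/8$. Moreover, with $\kappa=\|D_0\|^2+Kn\eta^q\le K$,*
$$\mathbb E\big[\|D_k\|^2\mathbf 1_{k<\tau}\big]\le\kappa\quad\text{for all }k,\qquad\mathbb E\,\frac1n\sum_{k<\tau}\|D_k\|_N^2\le\mu\kappa.$$

**Averaging.** Let $\xi_k=B_kX_kY_k-A_kX_k-g(X_k)$. By Assumption 2(a), the terms $\xi_k\mathbf 1_{k<\tau}$ are martingale differences. The next lemma shows that averaging acts like a regularized inverse of $J$, although $J$ is neither symmetric nor necessarily invertible.

**Lemma 7.** *There are linear maps $L_0,\dots,L_n$, determined by $J$, $\eta$ and $n$, such that $\|L_mE\|_N\le\frac{10}\gamma\|E\|_{*,\mu}$ for all $E$ and, on $\{\tau=n\}$,*
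$$\bar X-Z=\gamma\mu L_nD_0-\frac1n\sum_{k<n}L_{n-1-k}\big(e(D_k)+\xi_k\big).$$

**Proof of Theorem 3.** In Euclidean space, the gradient of $\|x\|^q/q$ is $(q-1)$-Hölder with constant at most $2$ [16]. Therefore
$$\|x+h\|^q\le\|x\|^q+q\|x\|^{q-2}\langle x,h\rangle+2\|h\|^q,$$
and martingale differences $h_k$ satisfy $\mathbb E\|\sum_kh_k\|^q\le2\sum_k\mathbb E\|h_k\|^q$. We apply this to $h_k=N^{1/2}L_{n-1-k}\xi_k\mathbf 1_{k<\tau}$.

For the remainders in Lemma 7, we use $\|e(D_k)\|_{*,\mu}\le K\|D_k\|_N^2$ and Lemma 6. Apply Markov's inequality at level $\delta/8$ to each of the two sums, and add the failure probabilities in Lemmas 5 and 6. With probability at least $1-\delta$,
$$\|\bar X-Z\|_N\le10\mu\|D_0\|_{*,\mu}+K\mu\kappa+\frac{10}\gamma\Big(\frac{16}\delta\Big)^{1/q}\frac\Xi{\sqrt{n_q}},\qquad\Xi^q=\max_k\mathbb E\big[\|\xi_k\|_{*,\mu}^q\mathbf 1_{k<\tau}\big].\tag{6}$$

By (5) and Lemma 5, $\|D_0\|_{*,\mu}\le\|(B+\mu I)^{-1/2}X^*\|+K$. Also $1\le\|X^*\|_B\le K\|(B+\mu I)^{-1/2}X^*\|$. Thus the first two terms of (6) are at most $K\mu\|(B+\mu I)^{-1/2}X^*\|$.

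To bound $\Xi$, condition on $X_k=X\in\mathcal U$ and put $Y=S(X)+\Omega(X)$. Then
$$\xi_k=(B_k-B)XY_k+BX(Y_k-Y)-(A_k-A)X.$$
The first term has $\|\cdot\|_{*,\mu}$-norm at most $K\|A_k\|_2\,\|(B_k-B)X\|_{*,\mu}$, a product of independent factors. Since $\|Y_k-Y\|\le K\|(A_k-A)X\|$, (3) and (5) bound the other two terms by $K\|(A_k-A)X\|_{*,\mu}$. Applying the definition of $V$ to each column of $X$ gives $\Xi\le K\sqrt{V(\mu)}$. Squaring (6) and using $B\preceq N$ completes the proof. ∎

**Remark (dependence on the gap).** Suppose that $q=2$ and $B\succeq I/\omega$. The proof of Lemma 5 then applies with $\nu=0$ and gives $\|D_0\|^2\le Kn^{-1/2}$. Take $\mu=n^{-1/3}$, so that $\kappa\le Kn^{-1/3}$. On $\mathcal U$, the update direction is Lipschitz in $(X,X_0)$ with constant $K(1+\|B_k\|_2)\|A_k\|_2$. By Lemma 6, $\Xi^2\le2\Sigma+K\kappa$, where $\Sigma=\mathbb E\|B^{-1/2}(B_kX^*X^{*\top}-I)A_kX^*\|^2$. For large $n$, (6) becomes
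$$\operatorname{err}(\bar X)\le O\Big(\frac\Sigma{\delta\gamma^2n}\Big)+Kn^{-7/6},$$
with an absolute constant in the first term. The dependence $1/(\epsilon\,\mathsf{gap}^2\mu_{\min})$ of [12] is thus retained, without the factor $d$ or the logarithm.

### 3.3 Lower Bounds

The rates in Corollary 4 cannot be improved, even with unlimited memory.

**Theorem 8.** *Let $d=2$, $r=1$, $\gamma=1$ and $\omega=4$. Let $\hat X$ be any estimator based on $2n$ sample pairs. In each case below, there is an instance satisfying Assumptions 1 and 2 on which the stated bound holds with probability at least $3/8$.*

*(a) Given $\mu_0\in[0,1]$, the instance has $\mu_{\min}\ge\mu_0$, and $\operatorname{err}(\hat X)\ge\frac1{32}(\mu_0n_q+\sqrt{n_q})^{-1}$.*

*(b) Given $s,p$ as in Corollary 4(b), the instance satisfies the conditions there, and $\operatorname{err}(\hat X)\ge\frac1{32}n_q^{-(1+2s)/(1+2s+p)}$.*

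*Proof.* Let $b\in[n_q^{-1/2},1]$ and $v\in(0,1]$. Consider the two instances
$$B_k=B=\begin{pmatrix}1&0\\0&b\end{pmatrix},\qquad A_k=\begin{pmatrix}1&\pm\chi_k\\\pm\chi_k&0\end{pmatrix},$$
where $\chi_k=\sqrt v\,(8n)^{1/q}$ with probability $1/(8n)$, and $\chi_k=0$ otherwise. Then $\mathbb E\|A_k\|_2^q\le2^q$ and $V(t)\le4v/(b+t)$.

The off-diagonal entry of $B^{-1/2}AB^{-1/2}$ is $\pm u$, where $v/(8bn_q)\le u^2\le v/(bn_q)\le1$. Its eigenvalues are $(1\pm\sqrt{1+4u^2})/2$, so Assumption 1 holds with $\gamma=1$. Its leading eigenvector is $(\cos\varphi,\pm\sin\varphi)$, with $u/2\le\sin\varphi\le u$ and $\varphi<\pi/4$. In particular,
$$\|B^{-s}X^*\|^2\le1+v/(n_qb^{2+2s}).\tag{7}$$

Up to sign, the two solutions are at $B$-distance $2\sin\varphi\ge u$. Every output therefore has error at least $u^2/4\ge v/(32bn_q)$ on one of the instances. With probability at least $3/4$, all $\chi_k$ vanish and the two data sets coincide. Hence this error occurs with probability at least $3/8$ on one instance.

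For (a), take $v=1$ and $b=\max(\mu_0,n_q^{-1/2})$. Then (7) with $s=0$ gives $\|X^*\|^2\le2$. For (b), take $b=n_q^{-1/(1+2s+p)}$ and $v=b^{1-p}$. Then $\|X^*\|^2\le\|B^{-s}X^*\|^2\le2$ and $V(t)\le4t^{-p}$. ∎

## References

[1] R. Arora, T. V. Marinov, P. Mianjy, and N. Srebro. Stochastic approximation for canonical correlation analysis. In *Advances in Neural Information Processing Systems*, 2017.

[2] F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *Journal of Machine Learning Research*, 15, 2014.

[3] K. Bhatia, A. Pacchiano, N. Flammarion, P. L. Bartlett, and M. I. Jordan. Gen-Oja: A two-time-scale approach for streaming CCA. *arXiv:1811.08393*, 2018.

[4] Z. Chen, X. Li, L. F. Yang, J. Haupt, and T. Zhao. On landscape of Lagrangian function and stochastic search for constrained nonconvex optimization. *arXiv:1806.05151*, 2018.

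[5] A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 44, 2016.

[6] Z. Fan and H. Lian. Minimax convergence rates for kernel CCA. *Journal of Multivariate Analysis*, 150, 2016.

[7] I. Fatkhullin, F. Hübler, and G. Lan. Can SGD handle heavy-tailed noise? *arXiv:2508.04860*, 2025.

[8] K. Fukumizu, F. Bach, and A. Gretton. Statistical consistency of kernel canonical correlation analysis. *Journal of Machine Learning Research*, 8, 2007.

[9] C. Gao, D. Garber, N. Srebro, J. Wang, and W. Wang. Stochastic canonical correlation analysis. *Journal of Machine Learning Research*, 20, 2019.

[10] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *Advances in Neural Information Processing Systems*, 2014.

[11] C. J. Li and M. I. Jordan. Nonconvex stochastic scaled-gradient descent and generalized eigenvector problems. *arXiv:2112.14738*, 2021.

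[12] X. Li, Z. Chen, L. Yang, J. Haupt, and T. Zhao. Online generalized eigenvalue decomposition: Primal dual geometry and inverse-free stochastic optimization. In *NIPS Workshop on Optimization for Machine Learning*, 2017.

[13] D. E. Longsine and S. F. McCormick. Simultaneous Rayleigh-quotient minimization methods for $Ax=\lambda Bx$. *Linear Algebra and its Applications*, 34, 1980.

[14] Y. Miao and Y. Hua. Fast subspace tracking and neural network learning by a novel information criterion. *IEEE Transactions on Signal Processing*, 46, 1998.

[15] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

[16] A. Rodomanov and Y. Nesterov. Smoothness parameter of power of Euclidean norm. *Journal of Optimization Theory and Applications*, 185, 2020.

[17] J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 2016.

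[18] S. Vary, P. Ablin, B. Gao, and P.-A. Absil. Optimization without retraction on the random generalized Stiefel manifold. In *International Conference on Machine Learning*, 2024.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

In this proof, $K$ does not depend on $\nu$. On the subspace $\{x:X^{*\top}Bx=0\}$, which has codimension $r$, we have $x^\top Ax\le(\lambda-\gamma)x^\top Cx$. On the column space of $X^*$, we have $x^\top Cx\le(1+\nu\omega^2)x^\top Bx$. The Courant–Fischer theorem gives $t_{r+1}\le\lambda-\gamma$ and $t_i\ge\lambda_i(\Theta^*)-K\nu$ for $i\le r$.

Write $Z_\nu=X^*U+W$ with $X^{*\top}BW=0$. The normalization reads
$$I=U^\top U+W^\top BW+\nu Z_\nu^\top Z_\nu.$$
So $\|U\|_2\le1$ and $\operatorname{tr}(I-UU^\top)=\|W\|_B^2+\nu\|Z_\nu\|^2$. With $\Theta_\nu=Z_\nu^\top AZ_\nu$, we obtain
$$K\nu\ge\operatorname{tr}\Theta^*-\operatorname{tr}\Theta_\nu=\operatorname{tr}\big(\Theta^*(I-UU^\top)\big)-\operatorname{tr}(W^\top AW)\ge\gamma\|W\|_N^2+\lambda\nu\|Z_\nu\|^2.$$
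Thus $\|Z_\nu\|\le K$ and $\|W\|_N^2\le K\nu$. An orthogonal polar factor $O$ of $U$ satisfies $\|U-O\|^2\le\operatorname{tr}(I-UU^\top)\le K\nu$, so $\|Z_\nu-X^*O\|_N^2\le K\nu$.

Finally, $\nu Z_\nu=AZ_\nu\Theta_\nu^{-1}-BZ_\nu$, and (3) gives $\|Z_\nu\|_*\le K/\nu$. Take $R$ to be a sufficiently large power of $\omega$. ∎

### A.2 Proof of Lemma 2

Let $D_0=X_0-Z$, and abbreviate $S=S(X)$, $\Omega=\Omega(X)$, $G=X^\top BX$. By (3), the norms $\|S-\Theta\|$, $\|G-I\|$ and $\|\Omega\|$ are at most $K\|D\|_N$. For small $\rho$, the eigenvalues of $S$ and $G$ therefore lie in $[1/K,K]$.

(a) Since $\Omega(Z)=0$,
$$S+\Omega=\Theta+2Z^\top AD+(D_0^\top AD-D^\top AD_0)+D^\top AD.$$
Using $AZ=BZ\Theta$, we get $g(X)=JD+e(D)$, where
$$\begin{aligned}HD&=BD\Theta-AD+2BZ\Theta Z^\top BD=\gamma ND+BD(\Theta-\lambda I),\\JD&=HD+BZ(D_0^\top AD-D^\top AD_0),\\e(D)&=BZD^\top AD+BD(S+\Omega-\Theta).\end{aligned}$$
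Because $\Theta\succeq\lambda I$, we have $\langle W,HW\rangle\ge\gamma\|W\|_N^2$. By (3),
$$\|HW\|_*\le K\|W\|_N,\qquad\|(J-H)W\|_*\le K\rho\|W\|_N,\qquad\|e(D)\|_*\le K\|D\|_N^2.$$
This proves (a).

(b) Differentiation gives $\nabla F=BX-AXS^{-1}+AX_0\Theta^{-1}\Omega\Theta^{-1}$. This expression and its derivative are bounded by $K$, because $\|AX\|$, $\|BX\|$, $\|AX_0\|$ and $\|S^{-1}\|$ are. Moreover,
$$\nabla F-gS^{-1}=(BZ+AD_0\Theta^{-1})\,\Omega\,\Theta^{-1}-(BZ+BD)\,\Omega\,S^{-1},$$
so
$$\|\nabla F-gS^{-1}\|_*\le K\rho\|\Omega\|.\tag{8}$$
Hence $\langle D,\nabla F\rangle$ differs by at most $K\rho\|D\|_N^2$ from
$$\langle D\Theta^{-1},HD\rangle=\gamma\operatorname{tr}(\Theta^{-1}D^\top ND)+\operatorname{tr}\big(D^\top BD(I-\lambda\Theta^{-1})\big).$$
The last quantity lies between $\|D\|_N^2/K$ and $K\|D\|_N^2$. Since $F(Z)=0$, integration along the segment from $Z$ to $X$ proves (b).

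(c) From $X^\top g=G(S+\Omega)-S$ we obtain
$$G^{-1}X^\top gS^{-1}=(I-G^{-1})+\Omega S^{-1}.$$
Take the inner product with the skew-symmetric matrix $\Omega$. The symmetric term drops out, which gives $\|\Omega\|\le K\|X\|\|g\|$. By (8),
$$\langle\nabla F,g\rangle\ge\|g\|^2/K-K\rho\|X\|\|g\|^2.$$
This is nonnegative under the hypothesis of (c). ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 5

**Batch accuracy.** For fixed symmetric $d\times d$ matrices $M_i$ and independent uniform signs $\varepsilon_i$, it is shown in [17] that
$$\mathbb E\Big\|\sum_i\varepsilon_iM_i\Big\|_2^2\le(1+2\lceil\log d\rceil)\Big\|\sum_iM_i^2\Big\|_2.$$
Combine this with symmetrization, Jensen's inequality and $(\sum a_i^2)^{q/2}\le\sum|a_i|^q$. For a batch of size $m$, we get $\mathbb E\|\hat A-A\|_2\le K\sqrt{\log d}\;m^{1/q-1}$, and likewise for $\hat B$. There are at most $K\ell$ batches, so this bound is at most $K\log(dn)\,n_q^{-1/2}$.

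Put $\zeta=n_q^{-1/4}$. By Markov's inequality and a union bound, all batch errors are at most $\zeta$, except with probability $K\log^2(dn)\,\zeta\le\delta/4$. We fix samples with this property. For large $K_0$, the quantity $\ell\zeta$ is smaller than any prescribed negative power of $\omega$.

We have $I/K\preceq C\preceq KI$. Hence the Ritz values, and the orthogonal projector $\Pi(X)$ onto the column space of $C^{1/2}X$, are $K$-Lipschitz functions of the column space of $X$ in projector distance. Replacing $(A,C)$ by $(\hat A,\hat C)$ changes the Ritz values by at most $K\zeta$.

**First phase.** Take $\alpha$ so small that $\alpha\|A-yC\|_2\le1/2$ and $\alpha(1+y)\le1$ for every $y$ in the grid. All step matrices are then invertible.

Some grid point $y$ lies in $[\lambda-5\gamma/8,\lambda-\gamma/2]$. For this $y$, Lemma 1 and the Courant–Fischer theorem show that $T=I+\alpha(A-yC)$ has $r$ eigenvalues at least $1+\beta$, where $\beta=3\alpha\gamma\lambda_{\min}(C)/8$. Its other eigenvalues lie in $[0,1]$. On the leading $r$-dimensional eigenspace of $T$, all Ritz values exceed $y$.

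The step matrices $T_1,\dots,T_\ell$ are within $\zeta\le\beta/8$ of $T$. We use a standard invariant cone argument. Split these matrices, and the iterates $(P_j;Q_j)$, into blocks of sizes $r$ and $d-r$ in an eigenbasis of $T$. Starting from $\Lambda_\ell=0$, define backwards
$$M_j=T_j^{11}+\Lambda_jT_j^{21},\qquad\Lambda_{j-1}=M_j^{-1}(T_j^{12}+\Lambda_jT_j^{22}).$$
By induction, $\sigma_{\min}(M_j)\ge1+3\beta/4$ and $\|\Lambda_j\|_2\le1$. The matrices $U_j=P_j+\Lambda_jQ_j$ satisfy
$$U_j=M_jU_{j-1},\qquad Q_j=T_j^{21}U_{j-1}+(T_j^{22}-T_j^{21}\Lambda_{j-1})Q_{j-1}.$$
Therefore $\theta_j=\|Q_jU_j^{-1}\|_2$ obeys
$$\theta_j\le\frac{\zeta+(1+\beta/4)\,\theta_{j-1}}{1+3\beta/4}.$$

The matrix $\Lambda_0$ does not depend on $\Gamma$. So $U_0=(I+\Lambda_0\Lambda_0^\top)^{1/2}\Gamma'$ for a standard Gaussian $\Gamma'\in\mathbb R^{r\times r}$. The norm of each row of $\Gamma'^{-1}$ is distributed as $1/|\mathcal N(0,1)|$, and $\mathbb E\|\Gamma\|^2=dr$. Thus $\theta_0\le K\sqrt d$ with probability at least $1-\delta/4$, and then $\theta_\ell\le K\zeta$ by the choice of $\ell$.

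Since $\Lambda_\ell=0$, $\theta_\ell$ is the tangent of the largest principal angle to the leading eigenspace of $T$. This run, and hence also the selected run, has smallest Ritz value at least $y-K\zeta\ge\lambda-3\gamma/4$.

**Second phase.** First consider a step with the exact matrices. Let $X^\top CX=I$, $Y=X^\top AX$ and $E=AX-CXY$, so that $X^\top E=0$. The step produces $X+\alpha E$. Put
$$\Psi=(I+\alpha EX^\top C)^{-1},\qquad W=\alpha(I-XX^\top C)\Psi E.$$
Then $X^+=X+W=(X+\alpha E)(I+\alpha X^\top CE)^{-1}$ has the same column space as $X+\alpha E$. We have $X^\top CW=0$, $X^\top AW=\alpha E^\top\Psi E$ and $W^\top W\preceq K\alpha^2E^\top E$, with $K$ independent of $\alpha$. For small $\alpha$, it follows that
$$I\preceq X^{+\top}CX^+\preceq I+K\alpha^2E^\top E,\qquad X^{+\top}AX^+\succeq Y+\tfrac32\alpha E^\top E.$$
So the smallest Ritz value does not decrease, and the sum of the Ritz values increases by at least $\alpha\|E\|^2$.

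A sampled step gives a column space within $K\zeta$ of the exact one. Since $K\ell\zeta\le\gamma/8$, the smallest Ritz value stays at least $\lambda-7\gamma/8\ge t_{r+1}+\gamma/8$ throughout the phase.

Let $\tilde A=C^{-1/2}AC^{-1/2}$, $\Pi_*=\Pi(Z_\nu)$ and $\bar t=(t_r+t_{r+1})/2$. Expanding in an eigenbasis of $\tilde A$ gives
$$\Delta(X):=\sum_{i\le r}t_i-\operatorname{tr}Y=\big\||\tilde A-\bar tI|^{1/2}(\Pi(X)-\Pi_*)\big\|^2.$$
Hence $\sqrt\Delta$ is $K$-Lipschitz in $\Pi(X)$, and is within a factor $K$ of $\|\Pi(X)-\Pi_*\|$. For $X_\perp=(I-\Pi_*)C^{1/2}X$,
$$-\langle X_\perp,C^{-1/2}E\rangle=\langle X_\perp,X_\perp Y-\tilde AX_\perp\rangle\ge\tfrac\gamma8\|X_\perp\|^2.$$
Since $\|\Pi(X)-\Pi_*\|^2=2\|X_\perp\|^2$, we conclude that $\Delta\le K\|E\|^2$. Each sampled step therefore replaces $\sqrt\Delta$ by at most $(1-1/K)\sqrt\Delta+K\zeta$. After $\ell$ steps, $\|\Pi(X)-\Pi_*\|\le K\zeta$. The last normalization gives $\|X_0^\top CX_0-I\|\le K\zeta$, so $\|X_0-Z_\nu O\|\le K\zeta$ for some orthogonal $O$.

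**Choice of $Z$.** For large $K_0$, the last bound is at most $\sqrt\nu$. By Lemma 1, some optimum $Z_1$ satisfies $\|X_0-Z_1\|_N^2\le K'\nu$. The matrix $Z_1^\top AX_0$ is within $K'\|X_0-Z_1\|_N$ of $Z_1^\top AZ_1\succeq\gamma I$. So its orthogonal polar factor $O_1$ satisfies $\|O_1-I\|\le K'\|X_0-Z_1\|_N$. Here $K'$ may grow from one bound to the next, but never depends on $\nu$.

Set $Z=Z_1O_1$. Then $Z^\top AX_0$ is symmetric and $\|X_0-Z\|_N^2\le K'\nu$. Also $\|X_0-Z\|\le R+1+\omega\le3R$. Finally, (5) and $\mu\ge\zeta^2$ give $\|X_0\|_{*,\mu}\le R/\nu+K\zeta/\sqrt\mu\le K$. ∎

### B.2 Proof of Lemma 6

Take $\nu$ small enough that $X_0\in\mathcal U$. By Lemma 2(b), there is $a=\rho^2/K$ such that $F(Z+D)\ge a$ whenever $\rho/2\le\|D\|_N\le\rho$. For $X=Z+D$, define
$$\tilde F(X)=\begin{cases}F(X),&\|D\|_N\le\rho,\\a,&\text{otherwise},\end{cases}\qquad\Phi(X)=\min(\|D\|^2,R_1^2).$$
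For $X\in\mathcal U$ and every $h$,
$$\tilde F(X+h)\le\tilde F(X)+\langle\nabla F(X),h\rangle+K\|h\|^q,\qquad\Phi(X+h)\le\Phi(X)+2\langle D,h\rangle+K\|h\|^q.$$
Indeed, if $\|h\|\le1$ and $\|h\|_N\le\rho/2$, these follow from Taylor's theorem and $\|h\|^2\le\|h\|^q$. Otherwise $\|h\|\ge1/K$. The last term then dominates, because both functions take values in $[0,K]$ and the linear terms are at most $K\|h\|$ in absolute value.

On $\{k<\tau\}$, the increment $h=X_{k+1}-X_k$ has conditional mean $-\eta g(X_k)$ and satisfies $\|h\|\le K\eta(1+\|B_k\|_2)\|A_k\|_2$. By independence, its conditional $q$-th moment is at most $K\eta^q$. Summing over $k$ and using Lemma 2(a) and (c), we obtain for every $m\le n$
$$\mathbb E\tilde F(X_\tau)\le F(X_0)+Kn\eta^q,\qquad\mathbb E\Phi(X_{m\wedge\tau})+\gamma\eta\,\mathbb E\sum_{k<m\wedge\tau}\|D_k\|_N^2\le\|D_0\|^2+Kn\eta^q.$$
Since $\gamma\eta=1/(\mu n)$, the second inequality gives both expectation bounds.

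If $\tau<n$, then $\tilde F(X_\tau)\ge a$ or $\Phi(X_\tau)=R_1^2$. Hence
$$\mathbb P(\tau<n)\le\frac{F(X_0)}a+\frac{9R^2}{R_1^2}+Kn\eta^q.$$
By Lemmas 2(b) and 5, the first term is at most $\nu$ times a power of $\omega$ that does not depend on $\nu$. We fix $\nu$ so that it is at most $\delta/32$. The second term is at most $\delta/32$ by the choice of $R_1$. Finally, $n\eta^q=(\gamma\mu\sqrt{n_q})^{-q}\le(\gamma K_0)^{-q}$, so the third term is at most $\delta/32$ for large $K_0$. ∎

### B.3 Proof of Lemma 7

Fix $E$. Let $u_0=0$ and $u_{m+1}=u_m-\eta Ju_m+\eta E$. By the Cauchy–Schwarz inequality, Lemma 2(a) and (5),
$$2\langle u_m,E\rangle\le\tfrac\gamma2\big(\|u_m\|_N^2+\mu\|u_m\|^2\big)+\tfrac2\gamma\|E\|_{*,\mu}^2,\qquad\|E-Ju_m\|^2\le K\big(\|E\|_{*,\mu}^2+\|u_m\|_N^2\big).$$
Expand $\|u_{m+1}\|^2$, and use $\langle u_m,Ju_m\rangle\ge\frac{3\gamma}4\|u_m\|_N^2$, $\eta\gamma\mu=1/n$ and $\eta\le1/(\gamma K_0)$. For large $K_0$,
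$$\|u_{m+1}\|^2+\frac{\gamma\eta}2\|u_m\|_N^2\le\Big(1+\frac1{2n}\Big)\|u_m\|^2+\frac{3\eta}\gamma\|E\|_{*,\mu}^2.$$
Multiply by $(1+\frac1{2n})^{-m-1}\in[e^{-1},1]$ and sum over $m=0,\dots,n$. This gives
$$\sum_{m\le n}\|u_m\|_N^2\le17(n+1)\gamma^{-2}\|E\|_{*,\mu}^2.$$
Define
$$L_mE=\frac2{n+1}\sum_{j\le m}u_j=\frac{2\eta}{n+1}\sum_{i<m}(m-i)(I-\eta J)^iE.$$
The Cauchy–Schwarz inequality gives $\|L_mE\|_N\le\frac{10}\gamma\|E\|_{*,\mu}$.

On $\{\tau=n\}$, update (4) unrolls to
$$D_k=(I-\eta J)^kD_0-\eta\sum_{j<k}(I-\eta J)^{k-1-j}\big(e(D_j)+\xi_j\big).$$
Summing with the weights $2(n-k)/(n(n+1))$, and using $1/(n\eta)=\gamma\mu$, yields the stated identity. ∎
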